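# PERIODIC POINTS AND THE LIMIT OF MODIFIED MANN ITERATIONS IN UNIFORMLY SMOOTH, UNIFORMLY CURVED BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be an asymptotically nonexpansive self-mapping of a bounded closed convex subset of a uniformly smooth and uniformly curved Banach space, for example $L^p$ with $1<p<\infty$. We study the iteration $x_{n+1}=\beta_nu+(1-\beta_n)(\alpha_nx_n+(1-\alpha_n)T^nx_n)$ with $\alpha_n\to0$, under the usual conditions on $\beta_n$ and on the Lipschitz constants of $T^n$. No asymptotic regularity is assumed. If $\alpha_n/\beta_n$ has a finite limit, then $\|x_n-T^{n(n-1)/2}z\|\to0$ for a point $z$ in the closure of the periodic points of $T$. If every point of odd period is fixed, then $\{x_n\}$ converges strongly to a fixed point. In Hilbert spaces, when $\alpha_n/\beta_n$ has a finite limit, this condition is also necessary for convergence for every $u$. An example shows that uniform curvedness cannot be omitted.

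2020 Mathematics Subject Classification: Primary 47H09, 47J26; Secondary 47H25, 46B20.

Keywords and phrases: modified Mann iteration, asymptotically nonexpansive mapping, periodic point, nonlinear ergodic theorem, uniformly curved Banach space.

## 1. Introduction

Throughout, $K$ is a nonempty bounded closed convex subset of a real Banach space $E$. Following Goebel and Kirk [8], we call $T:K\to K$ *asymptotically nonexpansive* if $T^n$ is $k_n$-Lipschitz, where $1\le k_n\to1$. We write $F(T)$ for the set of fixed points and $\operatorname{Per}(T)=\bigcup_{Q\ge1}F(T^Q)$ for the set of periodic points. A point has *odd period* if it lies in $F(T^d)$ for some odd $d$.

Kim and Xu [11] added an anchor $u\in K$ to the Mann iteration and obtained strong convergence for nonexpansive mappings in uniformly smooth spaces. In [12] they asked whether their method adapts to asymptotically nonexpansive mappings. For this purpose Wang and Wang [20] considered
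$$x_1\in K,\qquad x_{n+1}=\beta_nu+(1-\beta_n)\big(\alpha_nx_n+(1-\alpha_n)T^nx_n\big).\tag{1.1}$$
We take $\alpha_n\in[0,1)$ and $\beta_n\in(0,1)$, and use the conditions

(C1) $\alpha_n\to0$, $\beta_n\to0$, $\sum\beta_n=\infty$ and $\sum|\beta_{n+1}-\beta_n|<\infty$;

(C2) $\sum(k_n-1)<\infty$, or $k_n-1=o(\beta_n)$.

**Theorem WW [20].** *Let $E$ be uniformly smooth. Assume* (C1), *$\alpha_n>0$, $\sum|\alpha_{n+1}-\alpha_n|<\infty$ and $\sum(k_n-1)<\infty$. Assume also that $T^{n+1}x-T^nx\to0$ for all $x\in K$ and that $\|T^{n}x_{n-1}-T^{n-1}x_{n-1}\|=o(\beta_n)$. Then $\{x_n\}$ converges strongly to a fixed point of $T$.*

The last two hypotheses have no counterpart in [11]. The first excludes even the nontrivial rotations of a disc, and the second concerns the unknown iterates. Lim and Xu [13] and Chidume, Li and Udomene [3] likewise assume that their approximants satisfy $x_n-Tx_n\to0$. Such assumptions have been avoided by changing the method. One can replace $T^n$ by Cesàro means [19], add projections [12], or keep $\alpha_n$ away from $0$ and $1$ in a uniformly convex space, as in Schu's iteration [17]. This leaves the question of what (1.1) itself does under (C1) and (C2).

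The question is partly arithmetic. Put $t_n=n(n-1)/2$. If $T$ is linear, $\alpha_n=0$, $\beta_n=1/(n+1)$ and $x_1=u$, then
$$x_N=\frac1N\sum_{n=1}^NT^{t_N-t_n}u,$$
which is an operator-valued quadratic Weyl sum. The mean ergodic theorem along polynomials is classical for unitary operators. It was extended to power bounded operators on Hilbert spaces by ter Elst and Müller [6]; see also [5]. What (1.1) requires is a nonlinear theorem of this kind.

We prove such a theorem when $E$ is uniformly smooth and *uniformly curved* in the sense of Pisier [15]. This class contains the $L^p$ spaces and Schatten classes for $1<p<\infty$, and all uniformly smooth Banach lattices [14, 15]. It is stable under passing to closed subspaces, quotients and uniformly smooth renormings. In these spaces, under (C1) and (C2), we obtain the following.

* If $\alpha_n/\beta_n\to c<\infty$, then for **every** asymptotically nonexpansive $T$ there is $z\in\overline{\operatorname{Per}(T)}$ with $\|x_n-T^{t_n}z\|\to0$ (Theorem 3.2).
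* If every point of odd period is fixed, then $\{x_n\}$ converges strongly to a fixed point, whatever the behaviour of $\alpha_n/\beta_n$ (Theorem 3.3).
* In a Hilbert space, if $\alpha_n/\beta_n\to c<\infty$, then $\{x_n\}$ converges for every $u$ if and only if every point of odd period is fixed (Theorem 3.4).

Example 3.5 shows that the first two statements fail in a certain uniformly convex and uniformly smooth space.

We use Banach limits as Shioji and Takahashi did in [18], together with a linear estimate of van der Corput type. The main new step is the proof of Lemma 3.1. It transfers the linear estimate to a nonlinear mapping by taking difference quotients at the minimizer of a penalized mean square distance.

## 2. Preliminaries

Until Example 3.5, $E$ is uniformly smooth and $T:K\to K$ is asymptotically nonexpansive. After scaling, $\operatorname{diam}K\le1$. The duality mapping $J$ is uniformly continuous on bounded sets. Let $\omega$ be a continuous nondecreasing modulus of continuity for $J$ on the unit ball, with $\omega(0)=0$. We have
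$$\|a\|^2+2\langle e,Ja\rangle\le\|a+e\|^2\le\|a\|^2+2\langle e,J(a+e)\rangle.\tag{2.1}$$
If $a$ and $a+e$ lie in the unit ball, the right side is at most $\|a\|^2+2\langle e,Ja\rangle+2\|e\|\omega(\|e\|)$.

The symbol $\mathbb E$ denotes an average over a finite set, and $\mathbb E_{r\le R}$ is the average over $r=1,\dots,R$. We write $\mu$ for a Banach limit, and $\mu_n$ to indicate the variable. A bounded sequence $\{a_n\}$ in a reflexive space has a weak mean $\mu_na_n$. This mean lies in the closed convex hull of the sequence and satisfies Jensen's inequality.

Let $\Delta(\varepsilon)$ be the supremum of the norms of $W\otimes I_E:L^2(E)\to L^2(E)$, where $W$ ranges over the operators between $L^2$ spaces that have norm at most $\varepsilon$ and are contractive for the $L^1$ and $L^\infty$ norms. The space $E$ is *uniformly curved* if $\Delta(\varepsilon)\to0$ as $\varepsilon\to0$ [15, Section 2]. By duality, $E^*$ has the same function $\Delta$.

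**Theorem R [16]; see also [9].** *Let $S$ be a nonexpansive self-mapping of a nonempty bounded closed convex subset $C$ of a uniformly smooth space. For $v\in C$, the solution of $z_s=sv+(1-s)Sz_s$ converges strongly as $s\to0$ to a point $Pv\in F(S)$. It is the only point of $F(S)$ such that*
$$\langle v-Pv,J(z-Pv)\rangle\le0\qquad(z\in F(S)).\tag{2.2}$$
*The retraction $P$ is nonexpansive and sunny; in particular $P(Pv+\tau(v-Pv))=Pv$ for $0\le\tau\le1$.*

**Lemma 2.1.** *In Theorem R, let $\Phi$ be a continuous convex function on $C$ with $\Phi\circ S\le\Phi$. Then $\Phi(Pv)\le\Phi(Pv+\tau(v-Pv))$ for $v\in C$ and $0\le\tau\le1$.*

**Proof.** We have $\Phi(z_s)\le s\Phi(v)+(1-s)\Phi(z_s)$, so $\Phi(Pv)\le\Phi(v)$. Now replace $v$ by $Pv+\tau(v-Pv)$. ∎

We shall apply this when $\Phi(y)$ is a mean of $\|y-w\|^2$ over points $w$. Letting $\tau\to0$ and using (2.1) then shows that the same mean of $\langle v-Pv,J(w-Pv)\rangle$ is at most $0$.

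**Lemma 2.2.** *Let $\{a_k\}$ be a bounded sequence in a uniformly smooth space. If $\mu_ka_k=0$ and $\mu_i\mu_k\|a_k-a_i\|^2\le\mu_k\|a_k\|^2$, then $\mu_k\|a_k\|^2=0$.*

**Proof.** Put $b=\mu_k\|a_k\|^2$ and $\psi(s,t)=\mu_i\mu_k\|sa_k-ta_i\|^2$. The function $\psi$ is of class $C^1$ and homogeneous of degree two. Both $\mu_i\mu_k\langle a_i,Ja_k\rangle$ and $\mu_i\mu_k\langle a_k,Ja_i\rangle$ vanish. So (2.1) gives $\psi(1,t)\ge b$ and $\psi(s,1)\ge b$ for all $s,t$. Since $\psi(1,1)\le b$, both partial derivatives vanish at $(1,1)$. Euler's identity gives $b=\psi(1,1)=0$. ∎

That $F(T^Q)$ is a nonexpansive retract is known; see [4]. We need a particular construction. Using one fixed Banach limit, put $T_Qy=\mu_kT^{Qk}y$.

**Lemma 2.3.** *The mapping $T_Q:K\to K$ is nonexpansive, and $F(T_Q)=F(T^Q)$.*

**Proof.** Only $F(T_Q)\subset F(T^Q)$ needs proof. Let $T_Qy=y$ and $a_k=T^{Qk}y-y$. For $k>i$ we have $\|a_k-a_i\|\le k_{Qi}\|a_{k-i}\|$. Lemma 2.2 gives $\mu_k(\|a_k\|^2+\|a_{k+1}\|^2)=0$. Along a subsequence, therefore, both $T^{Qk}y$ and $T^Q(T^{Qk}y)$ tend to $y$. Hence $T^Qy=y$. ∎

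Let $P_Q:K\to F(T^Q)$ be the retraction that Theorem R associates with $T_Q$. On $F(T^Q)$ we have $T=T^{1+Qk}$ for all $k$, so $T$ is nonexpansive there and of finite order. Thus $T$ is an isometry on $\overline{\operatorname{Per}(T)}$.

**Sequences.** Given a Banach limit $\mu$, put
$$|y|^2=\mu_n\|y_n\|^2,\qquad\langle y,f\rangle=\mu_n\langle y_n,f_n\rangle,\qquad(Jy)_n=Jy_n$$
for bounded sequences. Let $\widetilde K$ be the set of sequences in $K$, defined for all large $n$, two sequences being identified if their difference tends to zero. For integers $m\ge1$ and $j$, define mappings of $\widetilde K$ by
$$(\sigma y)_n=y_{n+1},\qquad(B_{m,j}y)_{n+m}=T^{\,n+(n+1)+\dots+(n+m-1)+j}\,y_n.$$
The exponent tends to infinity, even if $j<0$. Hence $B_{m,j}$ is nonexpansive both for $|\cdot|$ and for $\limsup_n\|\cdot\|$. Comparing exponents gives
$$B_{m,j}B_{m',j'}=B_{m+m',\,j+j'},\qquad B_{m,j}\sigma^h=\sigma^hB_{m,\,j-mh}.\tag{2.3}$$

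Let $\mathcal K_Q$ be the set of $Q$-periodic sequences in $K$, and let
$$\Pi_Q=\{y\in\mathcal K_Q:\ y_{n+1}=T^ny_n\text{ for all }n\ge1\}.$$
The terms of any $y\in\Pi_Q$ lie in $F(T^Q)$, because $T^Qy_{n+1}=T^{n+Q}y_{n+Q}=y_{n+1}$.

On periodic sequences $|\cdot|$ does not depend on $\mu$. The completion $\mathcal Y$ of the periodic $E$-valued sequences is the Bochner space $L^2(E)$ over the profinite integers, so it is uniformly smooth. The formula $(S_Qy)_{n+1}=T^nP_Qy_n$ defines a nonexpansive self-mapping of $\mathcal K_Q$ with fixed point set $\Pi_Q$. Let $\mathcal P_Q:\mathcal K_Q\to\Pi_Q$ be the associated retraction.

**Lemma 2.4.** *Let $v\in\mathcal K_Q$ and $p=\mathcal P_Qv$. For every Banach limit,*
$$\limsup_{M,R\to\infty}\ \sup_{q\in\widetilde K}\ \mathbb E_{l\le M}\mathbb E_{r\le R}\langle v-p,J(B_{l,-Qr}q-p)\rangle\le0.$$

**Proof.** Suppose that the averages stay above a positive number along $M_i,R_i\to\infty$ and $q^i\in\widetilde K$. Put
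$$\Phi(y)=\mu_i\,\mathbb E_{l\le M_i}\mathbb E_{r\le R_i}|y-B_{l,-Qr}q^i|^2.$$
Shifting $l$ gives $\Phi(B_{1,0}y)\le\Phi(y)$. Shifting $r$ gives $\Phi(T^{Qk}y)\le k_{Qk}^2\Phi(y)$, where mappings of $K$ act termwise.

For $y\in\mathcal K_Q$, Jensen's inequality now gives $\Phi(T_Qy)\le\Phi(y)$, and Lemma 2.1 gives $\Phi(P_Qy)\le\Phi(y)$. As $S_Q=B_{1,0}P_Q$, we obtain $\Phi\circ S_Q\le\Phi$ on $\mathcal K_Q$. Lemma 2.1 and the remark after it, applied to $S_Q$, give a contradiction. ∎

Let $\mathcal K$ and $\Pi$ be the closures in $\mathcal Y$ of $\bigcup\mathcal K_Q$ and $\bigcup\Pi_Q$. If $y,y'\in\bigcup\Pi_Q$, then $\|y_n-y_n'\|=|y-y'|$ for every $n$. Thus convergence in $\Pi$ is uniform convergence. Also $\{T^{t_n}z\}\in\Pi_{2Q}$ for $z\in F(T^Q)$. It follows that
$$\Pi=\big\{\{T^{t_n}z\}_{n\ge1}:\ z\in\overline{\operatorname{Per}(T)}\big\}.\tag{2.4}$$
We call a uniform limit of periodic sequences in $K$ *limit-periodic*.

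**Lemma 2.5.** *There is a nonexpansive retraction $\mathcal P:\mathcal K\to\Pi$ characterized by* (2.2). *Moreover, $\mathcal P_{i!}v\to\mathcal Pv$ for every periodic $v\in\mathcal K$.*

**Proof.** Let $U_i:\mathcal K\to\Pi_{i!}$ be averaging over the residue classes modulo $i!$, followed by $\mathcal P_{i!}$. This is a nonexpansive retraction. The mapping $Uy=\mu_iU_iy$ is nonexpansive and fixes each point of $\Pi$.

Conversely, let $Uy=y$ and $a_i=U_iy-y$. For $k\ge i$,
$$|a_k-a_i|=|U_ky-U_kU_iy|\le|a_i|.$$
By Lemma 2.2, $\liminf|a_i|=0$, so $y\in\Pi$. Hence $F(U)=\Pi$, and Theorem R provides $\mathcal P$.

Put $p=\mathcal Pv$ and $p^i=\mathcal P_{i!}v$. By (2.2), $\langle v-p,J(p^i-p)\rangle\le0$. Since $\operatorname{dist}(p,\Pi_{i!})\to0$, (2.2) also gives $\langle v-p^i,J(p-p^i)\rangle\le o(1)$. Adding the two inequalities gives $|p^i-p|\to0$. ∎

The next lemma is the only place where uniform curvedness enters. Its proof combines Birkhoff's proof of the mean ergodic theorem [2] with Weyl–van der Corput differencing.

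**Lemma 2.6.** *Let $E$ also be uniformly curved. Let $f_{n,k}$ ($n\ge1$, $k\in Q_0\mathbb Z$) lie in the unit ball of $E^*$. Let $\mu$ be a Banach limit, $\nu$ an invariant mean on $Q_0\mathbb Z$, and $\varepsilon>0$. Then there are a factorial $Q$ divisible by $Q_0$ and positive integers $D,L,R_0$ such that*
$$\mathbb E_{m\le L}\,\nu_j\,\mu_n\Big\|\mathbb E_{h\le D}\Big(f_{n+Qh,\,j-Qmh}-\mathbb E_{r'\le R}f_{n+Qh,\,j-Qmh+Q(r'-r)}\Big)\Big\|\le\varepsilon\tag{2.5}$$
*for all $R\ge R_0$ and all $r\in\mathbb Z$.*

**Proof.** For arrays put $\|g\|_*^2=\nu_k\mu_n\|g_{n,k}\|^2$ and $(\Theta^ag)_{n,k}=g_{n,k+a}$. Since $E^*$ is uniformly convex, for each $\varepsilon'>0$ there is $C$ such that
$$\|a-b\|^2\le\varepsilon'+C\Big(\tfrac12\|a\|^2+\tfrac12\|b\|^2-\big\|\tfrac{a+b}2\big\|^2\Big)$$
on its unit ball. Taking means, we find $\delta>0$ such that arrays $g,g'$ with values in that ball satisfy
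$$\max(\|g\|_*^2,\|g'\|_*^2)\le\big\|\tfrac{g+g'}2\big\|_*^2+2\delta\ \Longrightarrow\ \|g-g'\|_*\le\varepsilon/2.\tag{2.6}$$

For a factorial $Q$ divisible by $Q_0$, let $H_Q$ be the convex hull of $\{\Theta^{Qr}f:r\in\mathbb Z\}$, and let $\iota_Q=\inf_{g\in H_Q}\|g\|_*^2$. The numbers $\iota_Q$ increase to a limit $\iota$. Put $C_R^Q=\mathbb E_{r\le R}\Theta^{Qr}$. For each $g\in H_Q$ we have $\|C^Q_R(f-g)\|_*\to0$ as $R\to\infty$, and therefore $\|C_R^Qf\|_*^2\to\iota_Q$.

Choose $Q$ with $\iota_Q\ge\iota-\delta$, and $D\ge2$ with $2\Delta(\sqrt{2/D})\le\varepsilon/2$. Choose a factorial $Q'=Qd$ with $D!\mid d$. Choose $R'$ and $R_0$ so that $\|C_{R'}^{Q'}f\|_*^2\le\iota+\delta$ and $\|C_R^Qf\|_*^2\le\iota+\delta$ for $R\ge R_0$. Both $C^{Q'}_{R'}f$ and $\Theta^{-Qr}C_R^Qf$ lie in $H_Q$, so (2.6) gives
$$\|C_{R'}^{Q'}f-\Theta^{-Qr}C_R^Qf\|_*\le\varepsilon/2.$$
By invariance of the means, it remains to prove (2.5) with the bound $\varepsilon/2$ and with $\Theta^{-Qr}C_R^Qf$ replaced by $C_{R'}^{Q'}f$.

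Give the points of $\{1,\dots,D\}\times\mathbb Z$ mass $1/D$, and those of $\{1,\dots,L\}\times\mathbb Z$ mass $1/L$. The operator
$$W\zeta(m,i)=\tfrac12\,\mathbb E_{h\le D}\big(\zeta(h,i-mh)-\mathbb E_{r\le R'}\zeta(h,i-mh+dr)\big)$$
is contractive for the $L^1$ and $L^\infty$ norms. Put
$$\varphi(\theta)=\mathbb E_{r\le R'}e^{2\pi\mathrm i dr\theta},\qquad\gamma_L(\theta)=\max_{1\le b<D}\big|\mathbb E_{m\le L}e^{2\pi\mathrm i mb\theta}\big|.$$
Take the Fourier transform in $i$ and expand the square of the average over $h$. Separating the diagonal terms gives
$$\|W\|^2\le\sup_\theta\tfrac14|1-\varphi(\theta)|^2\big(D^{-1}+\gamma_L(\theta)\big).$$
On the circle, $\gamma_L\to0$ uniformly outside each neighbourhood of the finite set $d^{-1}\mathbb Z/\mathbb Z$. The continuous function $1-\varphi$ vanishes on that set. Hence $\|W\|^2\le2/D$ for some $L$, and then $\|2W\otimes I_{E^*}\|\le\varepsilon/2$.

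Fix $n$ and $j$. Apply this bound to $\zeta(h,i)=f_{n+Qh,\,j+Qi}$, truncated to $|i|\le I+LD+dR'$. We get
$$\mathbb E_{m\le L}\mathbb E_{|i|\le I}\big\|\mathbb E_{h\le D}(f-C_{R'}^{Q'}f)_{n+Qh,\,j+Qi-Qmh}\big\|^2\le(\varepsilon/2)^2\big(1+O(1/I)\big),$$
uniformly in $n$ and $j$. Apply $\nu_j\mu_n$, which removes the shift $Qi$. Then let $I\to\infty$ and use the Cauchy–Schwarz inequality. ∎

**Lemma 2.7** (compare [18]). *Let $\{\beta_n\}$ satisfy* (C1), *and let $s_n\ge0$ satisfy $s_{n+1}\le(1-\beta_n)s_n+\beta_nc_n+d_n$. Suppose that $\sum|d_n|<\infty$, that $\{c_n\}$ is bounded, and that $\mu_nc_n\le0$ for every Banach limit $\mu$. Then $s_n\to0$.*

**Proof.** Put $\pi_{N,n}=\beta_n\prod_{i=n+1}^N(1-\beta_i)$ for $n\le N$, and $\pi_{N,n}=0$ otherwise. Then $s_{N+1}\le\sum_n\pi_{N,n}c_n+o(1)$ and $\sum_n\pi_{N,n}\to1$. Moreover,
$$\sum_n|\pi_{N,n+1}-\pi_{N,n}|\le\beta_N+\sum_{n<N}\Big(|\beta_{n+1}-\beta_n|\prod_{i=n+2}^N(1-\beta_i)+\beta_n\pi_{N,n+1}\Big)\to0.$$
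Thus every weak\* cluster point of these weights in $(\ell^\infty)^*$ is a Banach limit. It follows that $\limsup_N\sum_n\pi_{N,n}c_n\le0$. ∎

## 3. Main Results

Inequality (2.2) for $\mathcal P$ concerns exact limit-periodic solutions of $y_{n+1}=T^ny_n$. We first extend it to all approximate solutions.

**Lemma 3.1.** *Let $E$ be uniformly smooth and uniformly curved. Let $x=\{x_n\}\subset K$ satisfy $x_{n+1}-T^nx_n\to0$, and let $v$ be a limit-periodic sequence in $K$. Then, for every Banach limit,*
$$\langle v-\mathcal Pv,J(x-\mathcal Pv)\rangle\le0.$$

**Proof.** By uniform approximation we may assume that $v$ is periodic. Fix $\varepsilon>0$, $\lambda\ge1$ and $0<\tau<1$, and put $\rho=\lambda^{-1/2}+\omega(\lambda^{-1/2})$.

Choose $\gamma>0$ with $\lambda(\gamma+\omega(\gamma))\le\varepsilon$. By Lemma 2.5 there is a factorial $Q_0$ such that $v\in\mathcal K_{Q_0}$ and $p=\mathcal P_{Q_0}v$ is within uniform distance $\gamma$ of $\mathcal Pv$ and of $\mathcal P_Qv$ for every factorial $Q\ge Q_0$. It suffices to prove
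$$A:=\langle v-p,J(x-p)\rangle\le2\varepsilon+3\rho.\tag{3.1}$$
Indeed, the quantity in the lemma is at most $A+\varepsilon$, and we can let $\varepsilon\to0$ and $\lambda\to\infty$.

*Step 1. A lattice of sequences.* For $h,k\in Q_0\mathbb Z$ put
$$Z_{h,k}=\sigma^hB_{1,k}x,\qquad\xi_{h,k}=J(Z_{h,k}-p).$$
The group $\Gamma=\mathbb Z\times Q_0\mathbb Z$ acts on these indices by
$$(m,j)\cdot(h,k)=(h,\,k+j-mh).$$
The hypothesis says that $B_{1,0}x=x$. By (2.3), for $g=(m,j)\in\Gamma$ with $m\ge1$,
$$B_gZ_a=Z_{g\cdot a},\qquad B_gp=p,\qquad Z_{h,0}=\sigma^hx.$$
Since $v$ and $p$ are $Q_0$-periodic, we also have $\xi_{h,k}=\sigma^h\xi_{0,k}$ and $A=\langle v-p,\xi_{h,0}\rangle$.

Choose representatives, and apply Lemma 2.6 to $f_{n,k}=(\xi_{0,k})_n$ with some invariant mean $\nu$. This gives $Q,D,L,R_0$. For a large integer $M$ put
$$R=M^2\ge R_0,\qquad N=M+L+1,\qquad\eta=ND/R,$$
$$\Omega=\{(Qh,Qr):1\le h\le D,\ 1\le r\le R\}.$$

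*Step 2. A minimizer whose images are almost minimizers.* For $g\in\Gamma$ and $y\in\widetilde K$ let
$$\Phi_g(y)=\mathbb E_{a\in\Omega}|y-Z_{g\cdot a}|^2+\lambda|y-p|^2,\qquad V_g=\inf_{\widetilde K}\Phi_g.$$
Since $K$ is weakly compact, we can minimize separately for each $n$. This gives $q\in\widetilde K$ with $\Phi_0(q)=V_0$. Comparison with $p_n$ gives $\|q_n-p_n\|\le\lambda^{-1/2}$.

For $g=(m,j)$ with $m\ge1$, put $q^g=B_gq$. Then
$$\limsup_n\|q^g_n-p_n\|\le\lambda^{-1/2}.\tag{3.2}$$
Define the losses
$$\delta_g(a)=|q-Z_a|^2-|q^g-Z_{g\cdot a}|^2,\qquad\delta_g^*=|q-p|^2-|q^g-p|^2.$$
They lie in $[0,1]$, because $B_g$ is nonexpansive. For the same reason, $V_{g'+g}\le V_{g'}$ for every $g'\in\Gamma$.

At most a proportion $\eta$ of the points of $(N,0)\cdot\Omega$ lie outside $\Omega$. Hence, for $1\le m<N$ and every $j\in Q_0\mathbb Z$,
$$V_0-\eta\le V_{(N,0)}\le V_g\le\Phi_g(q^g)\le V_0.$$
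For these $g$ it follows that
$$\mathbb E_{a\in\Omega}\delta_g(a)+\lambda\delta_g^*\le\eta,\qquad\Phi_g(q^g)\le V_g+\eta.\tag{3.3}$$

*Step 3. Difference quotients.* Take $s=(l,-Qr)$ with $1\le l\le M$ and $1\le r\le R$. Take $g=(m,j)\in\Gamma$ with $1\le m\le L$. Put
$$w=q^s,\qquad w'=B_gw=q^{g+s},\qquad y=w+\tau(v-w),\qquad e=\frac{B_gy-w'}\tau.$$
Then $y\in\widetilde K$ and $\limsup\|e_n\|\le1$.

For $z\in\widetilde K$ we have $|B_gy-B_gz|^2\le|y-z|^2$. Estimate the left side from below and the right side from above by (2.1). This gives
$$\langle v-w,J(z-w)\rangle\le\langle e,J(B_gz-w')\rangle+\omega(\tau)+\frac{|w-z|^2-|w'-B_gz|^2}{2\tau}.\tag{3.4}$$

First take $z=Z_{Qh,0}$ with $1\le h\le D$. Then $z=B_sZ_{a(s,h)}$, where $a(s,h)=(Qh,Q(r+lh))$. So the numerator in (3.4) is at most $\delta_{g+s}(a(s,h))$. Using (3.2) to replace $w$ and $w'$ by $p$, we obtain
$$A\le\langle e,\xi_{Qh,\,j-Qmh}\rangle+2\rho+\omega(\tau)+\frac{\delta_{g+s}(a(s,h))}{2\tau}.\tag{3.5}$$

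Next take $z=p$. The numerator is now at most $\delta^*_{g+s}\le\eta/\lambda$. Since $\langle v-w,J(w-p)\rangle\le\langle v-p,J(w-p)\rangle$, we get
$$\langle e,J(w'-p)\rangle\le\langle v-p,J(w-p)\rangle+\omega(\tau)+\frac\eta{2\lambda\tau}.\tag{3.6}$$

Finally, $w'+\tau e=B_gy$ belongs to $\widetilde K$. By (3.3) and (2.1),
$$\begin{aligned}-\eta&\le\Phi_{g+s}(w'+\tau e)-\Phi_{g+s}(w')\\&\le2\tau\Big(\mathbb E_{a\in\Omega}\langle e,J(w'-Z_{(g+s)\cdot a})\rangle+\lambda\langle e,J(w'-p)\rangle+(1+\lambda)\omega(\tau)\Big).\end{aligned}$$
Together with (3.2) and (3.6), this yields
$$\mathbb E_{a\in\Omega}\langle e,\xi_{(g+s)\cdot a}\rangle\le\lambda\langle v-p,J(q^s-p)\rangle+\rho+(1+2\lambda)\omega(\tau)+\frac\eta\tau.\tag{3.7}$$

*Step 4. Averaging.* We have
$$(g+s)\cdot(Qh,Qr')=\big(Qh,\ j-Qmh+Q(r'-r-lh)\big).$$
Since $lh/R\le\eta$, deleting $lh$ here changes the left side of (3.7) by at most $2\eta$. Put
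$$X_{m,j,r}=\mathbb E_{h\le D}\big(\xi_{Qh,\,j-Qmh}-\mathbb E_{r'\le R}\,\xi_{Qh,\,j-Qmh+Q(r'-r)}\big).$$
Average (3.5) over $h$ and combine it with (3.7). Since $\limsup\|e_n\|\le1$, we obtain
$$\begin{aligned}A\le{}&\mu_n\|(X_{m,j,r})_n\|+\lambda\langle v-p,J(q^s-p)\rangle+\frac1{2\tau}\mathbb E_{h\le D}\delta_{g+s}(a(s,h))\\&+3\rho+(2+2\lambda)\omega(\tau)+2\eta+\frac\eta\tau.\end{aligned}\tag{3.8}$$
Now apply $\nu_j$, and average over $m$, $l$ and $r$. We bound the first three terms in turn.

The first term contributes at most $\varepsilon$, by (2.5).

In the second term, replacing $p$ by $\mathcal P_Qv$ costs at most $\lambda(\gamma+\omega(\gamma))\le\varepsilon$. By Lemma 2.4, this term therefore contributes at most $\varepsilon+o(1)$ as $M\to\infty$.

For the third term, fix $m$ and $l$. By invariance of $\nu$, the function $\bar\delta(a)=\nu_j\delta_{(m+l,\,j-Qr)}(a)$ does not depend on $r$. It takes values in $[0,1]$, and its average over $\Omega$ is at most $\eta$ by (3.3). The points $a(s,h)$ are distinct as $(h,r)$ varies, and at most a proportion $\eta$ of them lie outside $\Omega$. So the third term contributes at most $\eta/\tau$.

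Let $M\to\infty$, so that $\eta\to0$. We obtain $A\le2\varepsilon+3\rho+(2+2\lambda)\omega(\tau)$. Letting $\tau\to0$ proves (3.1). ∎

**Theorem 3.2.** *Let $K$ be a nonempty bounded closed convex subset of a uniformly smooth and uniformly curved Banach space, and let $T:K\to K$ be asymptotically nonexpansive. Let $\{x_n\}$ be given by* (1.1). *Assume* (C1), (C2) *and $\alpha_n/\beta_n\to c\in[0,\infty)$. Then there is $z\in\overline{\operatorname{Per}(T)}$, depending only on $T$, $u$ and $c$, such that*
$$\lim_{n\to\infty}\|x_n-T^{n(n-1)/2}z\|=0.$$

**Proof.** Regard $u$ as a constant sequence. The shift $\sigma$ is an invertible isometry on limit-periodic sequences. Hence
$$y\longmapsto\mathcal P\Big(\frac{u+c\,\sigma^{-1}y}{1+c}\Big)$$
is a strict contraction of $\Pi$. Let $y$ be its fixed point and put $v=(u+c\sigma^{-1}y)/(1+c)$, so that $y=\mathcal Pv$.

Since $y_{n+1}=T^ny_n$, we have
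$$\begin{aligned}x_{n+1}-y_{n+1}={}&(1-\beta_n)\big[\alpha_n(x_n-y_n)+(1-\alpha_n)(T^nx_n-T^ny_n)\big]\\&+\beta_n(u-y_{n+1})+(1-\beta_n)\alpha_n(y_n-y_{n+1}).\end{aligned}\tag{3.9}$$
The second line equals $(1+c)\beta_n(v_{n+1}-y_{n+1})+o(\beta_n)$. By (2.1),
$$\begin{aligned}\|x_{n+1}-y_{n+1}\|^2\le{}&(1-\beta_n)\|x_n-y_n\|^2+(k_n^2-1)+o(\beta_n)\\&+2(1+c)\beta_n\langle v_{n+1}-y_{n+1},J(x_{n+1}-y_{n+1})\rangle.\end{aligned}$$
Since $\alpha_n,\beta_n\to0$, we have $x_{n+1}-T^nx_n\to0$. By Lemma 3.1, every Banach limit of the last pairing is at most $0$. Lemma 2.7 and (C2) give $x_n-y_n\to0$. By (2.4), $y_n=T^{t_n}z$ with $z\in\overline{\operatorname{Per}(T)}$. ∎

**Theorem 3.3.** *Let $K$ and $T$ be as in Theorem* 3.2, *and assume* (C1) *and* (C2). *If $F(T^d)=F(T)$ for every odd $d$, then the sequence* (1.1) *converges strongly to $P_1u$, where $P_1$ is the sunny nonexpansive retraction of $K$ onto $F(T)$.*

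**Proof.** Put $p=P_1u$. We claim that $\mathcal Pu$ is the constant sequence $p$. By (2.2) and (2.4), it is enough to show that
$$\mu_n\langle u-p,J(T^{t_n}z-p)\rangle\le0\qquad(z\in\operatorname{Per}(T)).\tag{3.10}$$

Let $T^{2^ad}z=z$ with $d$ odd. We have $2(t_n-t_m)=(n-m)(n+m-1)$, and the two factors have opposite parity. So $t_n\equiv t_m\pmod{2^a}$ exactly when $n\equiv m$ or $n\equiv1-m\pmod{2^{a+1}}$. Thus $t_n$ is uniformly distributed modulo $2^a$. By the Chinese remainder theorem, this remains true on each residue class of $n$ modulo $d$. On such a class $t_n$ is constant modulo $d$. Hence the distribution of $T^{t_n}z$ is a convex combination of uniform distributions on cycles of $T^d$.

For such a cycle $O$, put $\Phi(y)=\mathbb E_{w\in O}\|y-w\|^2$. Then $\Phi(T^{dk}y)\le k_{dk}^2\Phi(y)$, so $\Phi\circ T_d\le\Phi$. Lemma 2.1 gives
$$\mathbb E_{w\in O}\langle u-P_du,J(w-P_du)\rangle\le0.$$
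Since $F(T^d)=F(T)$, uniqueness in (2.2) gives $P_du=p$. This proves (3.10) and the claim.

Now use (3.9) with $y_n=p$. Its last term vanishes, so
$$\|x_{n+1}-p\|^2\le(1-\beta_n)\|x_n-p\|^2+(k_n^2-1)+2\beta_n\langle u-p,J(x_{n+1}-p)\rangle.$$
Lemma 3.1 with $v=u$ and Lemma 2.7 give $x_n\to p$. ∎

If $T^{n+1}x-T^nx\to0$ for all $x$, even weakly, then all periodic points are fixed. In uniformly curved spaces, Theorem 3.3 therefore contains Theorem WW and removes its hypothesis on the iterates.

**Theorem 3.4.** *Let $K$ be a nonempty bounded closed convex subset of a Hilbert space, and let $T:K\to K$ be asymptotically nonexpansive. Assume* (C1), (C2) *and $\alpha_n/\beta_n\to c<\infty$. The following are equivalent:*

(1) *the sequence* (1.1) *converges strongly for all $u,x_1\in K$;*

(2) *it converges weakly for all $u,x_1\in K$;*

(3) *$F(T^d)=F(T)$ for every odd $d$.*

**Proof.** By Theorem 3.3, only (2) ⇒ (3) needs proof. Take $u\in F(T^d)$ with $d$ odd, and let $y$ and $v$ be as in the proof of Theorem 3.2. The sequence $y$ is limit-periodic and weakly convergent. So it is a constant $p$, and $p\in F(T)$.

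Since $v-y=(u-p)/(1+c)$, (2.2) gives $\langle u-p,y'-p\rangle\le0$ for all $y'\in\Pi$. Put $\phi(j)=\langle u-p,T^ju-p\rangle$ for $j\in\mathbb Z/d\mathbb Z$. Taking $y'_n=T^{t_n+j}u$, we get
$$\mathbb E_{n\le d}\,\phi(j+t_n)\le0\qquad\text{for all }j.\tag{3.11}$$
Since $T$ is an isometry on $\operatorname{Per}(T)$, polarization gives $\langle T^iu-p,T^ju-p\rangle=\phi(j-i)$. Hence $\mathbb E_j\phi(j)=\|\mathbb E_jT^ju-p\|^2\ge0$, and equality holds in (3.11) for every $j$.

As $d$ is odd, none of the quadratic Gauss sums $\sum_{n\le d}e^{2\pi\mathrm i at_n/d}$ vanishes. Taking Fourier transforms modulo $d$ gives $\phi=0$. In particular $\|u-p\|^2=\phi(0)=0$, so $u\in F(T)$. ∎

For instance, take $\alpha_n=\beta_n=1/(n+1)$ and let $T$ be a rotation of a disc. Then (1.1) converges for every $u$ unless $T$ has finite odd order greater than one.

We finish by showing that uniform smoothness alone is not enough. The space below is a twisted sum in the sense of Kalton and Peck [10].

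**Example 3.5.** *There are a uniformly convex and uniformly smooth space $E$, a linear isometry $T$ of $E$ with $\operatorname{Per}(T)=\{0\}$, and $u\in E$ with the following property. For $x_1=u$ and $\alpha_n=\beta_n=(n+1)^{-1/3}$, the sequence* (1.1) *does not converge weakly to $0$.* Here $K$ is the closed ball of radius $\|u\|$ about the origin.

**Proof.** Take rapidly increasing integers $N_i$, put $L_i=\lfloor N_i^{1/3}\rfloor$, and let
$$\Lambda_i=\{lN_i-t_l:\ L_i/2<l\le L_i\},\qquad\Lambda=\bigcup_i\Lambda_i.$$
We require that $L_i^2$ and all elements of the earlier blocks be less than $N_i/4$.

The equation $a+b=a'+b'$ has only trivial solutions in $\Lambda$. To see this, let $\Lambda_i$ be the highest block that occurs, and assign $l=0$ to elements of earlier blocks. The values of $l$ then have the same sum on both sides. So both sides contain equally many elements of $\Lambda_i$. If each contains one, these elements coincide. If each contains two, the sums of $l^2$ also agree, and the pairs coincide. Consequently, two distinct integers lie together in at most one of the sets $a-\Lambda$, $a\in\mathbb Z$.

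For $c\in\ell_2(\mathbb Z)$ define
$$G(c)(a)=\sup_{l\in a-\Lambda}c(l)^+-\sup_{l\in a-\Lambda}c(l)^-.$$
The mapping $G$ is homogeneous and commutes with shifts. For any $l_0\in a-\Lambda$,
$$|G(c)(a)-c(l_0)|\le\sup\{|c(l)|:\ l\in a-\Lambda,\ l\ne l_0\}.\tag{3.12}$$
We claim that, for finite sums,
$$\Big\|G\Big(\sum c_i\Big)-\sum G(c_i)\Big\|_4\le2\sum\|c_i\|_2.\tag{3.13}$$
We may write $c_i=\lambda_id_i$ with $\|d_i\|_2=1$, $\lambda_i\ge0$ and $\sum\lambda_i=1$. Put $w(l)=\sum_i\lambda_id_i(l)^2$. Given $a$, let $l_0$ maximize $w$ on $a-\Lambda$, and let $s(a)$ be the sum of $w$ over the other points of $a-\Lambda$. By (3.12) and the Cauchy–Schwarz inequality, the $a$-th coordinate of the vector in (3.13) has modulus at most $2s(a)^{1/2}$. Moreover,
$$\sum_as(a)^2\le\sum_a\ \sum_{\substack{l,l'\in a-\Lambda\\ l\ne l'}}w(l)w(l')\le\Big(\sum_lw(l)\Big)^2=1.$$
This proves (3.13).

Let $E$ consist of the pairs $(b,c)\in\mathbb R^{\mathbb Z}\times\ell_2(\mathbb Z)$ for which
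$$\mathcal N(b,c)=\|b-G(c)\|_4+\|c\|_2<\infty.$$
By (3.13), $E$ is a vector space and $\mathcal N(\sum z_i)\le3\sum\mathcal N(z_i)$. So $\mathcal N$ is equivalent to a norm. The subspace $\{c=0\}$ is isomorphic to $\ell_4$, and the quotient by it is isomorphic to $\ell_2$. Hence $E$ is complete. It is superreflexive, because superreflexivity is a three-space property [7].

Let $T$ shift both coordinates to the left. It preserves $\mathcal N$, and $0$ is its only periodic point. A uniformly bounded group of operators on a superreflexive space preserves an equivalent norm that is uniformly convex and uniformly smooth [1, Proposition 2.3]. Give $E$ such a norm for the group generated by $T$.

Put $u=(1_\Lambda,1_{\{0\}})$, which lies in $E$ since $G(1_{\{0\}})=1_\Lambda$. The functional $f(b,c)=b(0)$ satisfies $|f|\le\mathcal N$ and $f(T^ku)=1_\Lambda(k)$.

The point $x_{N+1}$ is a convex combination of the vectors $T^ku$. For large $N$ and $l\le N^{1/3}$, the coefficient of $T^{lN-t_l}u$ is at least
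$$\beta_{N-l}\prod_{n=N-l+1}^N(1-\beta_n)^2\ge\kappa N^{-1/3},$$
where $\kappa>0$ is an absolute constant. Therefore $\liminf_if(x_{N_i+1})\ge\kappa/2>0$. ∎

## References

[1] U. Bader, A. Furman, T. Gelander and N. Monod, Property (T) and rigidity for actions on Banach spaces, Acta Math. 198 (2007), 57-105.

[2] G. Birkhoff, The mean ergodic theorem, Duke Math. J. 5 (1939), 19-20.

[3] C. E. Chidume, J. Li and A. Udomene, Convergence of paths and approximation of fixed points of asymptotically nonexpansive mappings, Proc. Amer. Math. Soc. 133 (2005), 473-480.

[4] T. Domínguez Benavides and P. Lorenzo Ramírez, Structure of the fixed point set and common fixed points of asymptotically nonexpansive mappings, Proc. Amer. Math. Soc. 129 (2001), 3549-3557.

[5] T. Eisner and V. Müller, Power bounded operators and the mean ergodic theorem for subsequences, arXiv:2001.05804.

[6] A. F. M. ter Elst and V. Müller, A van der Corput-type lemma for power bounded operators, Math. Z. 285 (2017), 143-158.

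[7] P. Enflo, J. Lindenstrauss and G. Pisier, On the "three space problem", Math. Scand. 36 (1975), 199-210.

[8] K. Goebel and W. A. Kirk, A fixed point theorem for asymptotically nonexpansive mappings, Proc. Amer. Math. Soc. 35 (1972), 171-174.

[9] K. Goebel and S. Reich, Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings, Marcel Dekker, New York, 1984.

[10] N. J. Kalton and N. T. Peck, Twisted sums of sequence spaces and the three space problem, Trans. Amer. Math. Soc. 255 (1979), 1-30.

[11] T. H. Kim and H. K. Xu, Strong convergence of modified Mann iterations, Nonlinear Anal. 61 (2005), 51-60.

[12] T. H. Kim and H. K. Xu, Strong convergence of modified Mann iterations for asymptotically nonexpansive mappings and semigroups, Nonlinear Anal. 64 (2006), 1140-1152.

[13] T. C. Lim and H. K. Xu, Fixed point theorems for asymptotically nonexpansive mappings, Nonlinear Anal. 22 (1994), 1345-1355.

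[14] G. Pisier, Some applications of the complex interpolation method to Banach lattices, J. Analyse Math. 35 (1979), 264-281.

[15] G. Pisier, Complex interpolation between Hilbert, Banach and operator spaces, Mem. Amer. Math. Soc. 208 (2010), no. 978.

[16] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980), 287-292.

[17] J. Schu, Weak and strong convergence to fixed points of asymptotically nonexpansive mappings, Bull. Austral. Math. Soc. 43 (1991), 153-159.

[18] N. Shioji and W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, Proc. Amer. Math. Soc. 125 (1997), 3641-3645.

[19] N. Shioji and W. Takahashi, A strong convergence theorem for asymptotically nonexpansive mappings in Banach spaces, Arch. Math. 72 (1999), 354-359.

[20] H.-X. Wang and L. Wang, Strong convergence of modified Mann iterations of asymptotically nonexpansive mappings in uniformly smooth Banach spaces, JP J. Fixed Point Theory Appl. 1(3) (2006), 135-146.
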